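\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nys}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\Kb}{\overline{K}}

\title{Nystr\"om Error Is Almost Supermodular:\\
The Sharp Constant $9/8$ under Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

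\begin{document}
\maketitle

\begin{abstract}
Let $K=(L+\gamma I)^{-1}$, with $L$ symmetric diagonally dominant and
$\gamma>0$. The nuclear-norm error of a column Nystr\"om approximation to $K$
need not be supermodular, and the submodularity ratio of the associated gain
can be arbitrarily small. We ask by what factor the values of the error must be
changed to restore supermodularity on all subsets at once. The answer is $9/8$.
By cutting the signed graph along the nodal set of each column of $K$, we
construct an explicit supermodular function $F$ such that the error lies between
$F$ and $\frac98F$, whatever the dimension, the conditioning and the shift. The
constant is best possible: it is approached by gluing together copies of
Colbrook's $3\times3$ counterexample. More precisely, we find the sharp constant
at every value of a frustration parameter, and we bound it by $1+\theta^3/8$,
where $\theta$ is the spectral radius of the absolute Jacobi matrix. For general
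positive definite matrices the factor can approach $n-1$. Finally, we derive
greedy guarantees that need no margin of dominance, and we extend the result to
noisy measurements.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $M\in\R^{n\times n}$ be symmetric positive definite and put $K=M^{-1}$.
The columns of $K$ indexed by $S\subseteq[n]$ determine the Nystr\"om
approximation $\Nys_S(K)=K_{:,S}K_{S,S}^{-1}K_{S,:}$. Its residual is the
inverse of the principal submatrix $M[S^{\mathsf c}]$, padded with zeros
\cite[Theorem~2.1]{Colbrook}, so its nuclear-norm error is
\begin{equation}
  \E(S)=\|K-\Nys_S(K)\|_*=\tr\bigl(M[S^{\mathsf c}]^{-1}\bigr).
  \label{eq:error}
\end{equation}
Our interest is in
\begin{equation}
  M=L+\gamma I,\qquad \gamma>0,\qquad
  l_{ii}\geq\sum_{j\neq i}|l_{ij}|\quad(i=1,\ldots,n),
  \label{eq:class}
\end{equation}
that is, in shifts of symmetric diagonally dominant (SDD) matrices. A set
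function $F$ is \emph{supermodular} if
\begin{equation}
  F(A\cup\{i\})+F(A\cup\{j\})\leq F(A)+F(A\cup\{i,j\})
  \label{eq:super}
\end{equation}
whenever $i,j\notin A$ are distinct. Problem~4.6 of \cite{Amsel} asked whether
$\E$ has this property. It does when the off-diagonal entries of $L$ are
nonpositive. Colbrook \cite{Colbrook} showed that it can fail otherwise, using
the signed triangle
\begin{equation}
  L(t)=\begin{bmatrix}t+1&1&-t\\1&t+1&-t\\-t&-t&2t\end{bmatrix}.
  \label{eq:triangle}
\end{equation}

The violations in that paper are small, but a large matrix can contain many
signed cycles, and their effects might accumulate. We therefore ask how far
$\E$ can be from the whole cone of supermodular functions. Define
\begin{equation}
  d(M)=\inf\{C\geq1:\ F\leq\E\leq CF\text{ on all subsets of }[n]
  \text{ for some supermodular }F\}.
  \label{eq:distance}
\end{equation}
In words, $d(M)$ is the factor by which the $2^n$ errors must be adjusted if
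all the inequalities \eqref{eq:super} are to hold simultaneously.

Two parameters enter the answer. The \emph{comparison matrix} $\Mb$ has
diagonal entries $m_{ii}$ and off-diagonal entries $-|m_{ij}|$. Under
\eqref{eq:class} it is positive definite. With $\Kb=\Mb^{-1}$ and
$D=\diag(m_{11},\ldots,m_{nn})$, set
\begin{equation}
  \omega(M)=\max_{x\in[n]}\Bigl(1-\frac{K_{xx}}{\Kb_{xx}}\Bigr),
  \qquad
  \theta(M)=\rho\bigl(|I-D^{-1}M|\bigr),
  \label{eq:parameters}
\end{equation}
where $\rho$ is the spectral radius and absolute values are entrywise. Both
parameters lie in $[0,1)$. We call $\omega(M)$ the \emph{frustration}; it
vanishes if the off-diagonal entries can be made nonpositive by signature
switching. The number $\theta(M)$ is at most
$\max_i\sum_{j\neq i}|m_{ij}|/m_{ii}$. Finally, put
\begin{equation}
  c(\omega)=1+\frac{\omega}{4(1+\sqrt\omega)},
  \label{eq:c}
\end{equation}
which increases from $c(0)=1$ to $c(1)=9/8$.

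\begin{theorem}[Distance to supermodularity]
\label{thm:main}
The supremum of $d(M)$ over all matrices \eqref{eq:class}, of all orders, is
$9/8$. More precisely, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $M$ as in \eqref{eq:class} there is a decreasing supermodular
function $F$, which can be evaluated in $O(n^4)$ arithmetic operations, such
that $F(\emptyset)=\E(\emptyset)$ and
$$
  F(S)\leq\E(S)\leq c(\omega(M))\,F(S)\qquad\text{for all }S\subseteq[n].
$$
\item For every $\omega\in(0,1)$ there are matrices $M_m=L_m+\gamma_mI$, with
$L_m$ positive definite and SDD and $\gamma_m>0$, for which
$\omega(M_m)\to\omega$ and $d(M_m)\to c(\omega)$.
\item Under \eqref{eq:class}, $c(\omega(M))\leq1+\theta(M)^3/8$. As
$\theta\to0$, there are $3\times3$ matrices \eqref{eq:class} with
$\theta(M)=\theta$ and $d(M)=1+\theta^3/8+O(\theta^4)$.
\item Over all positive definite matrices of order $n\geq3$, the supremum of
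$d(M)$ is at least $n-1$.
\end{enumerate}
\end{theorem}

The matrices in (b) consist of copies of \eqref{eq:triangle}, with
$t=2/\sqrt\omega$, joined at a common vertex. The constant $9/8$ corresponds to
$t=2$, which is the integer example of \cite{Colbrook}. Thus the smallest
obstruction to supermodularity also generates the worst one.

Supermodularity in the $M$-matrix case has several proofs
\cite{FriedlandGaubert,MahalanabisStefankovic,AtamturkGomez}, and we use the
closed-walk argument given in \cite{Colbrook}. That paper asks whether strict
dominance implies an approximate inequality or a bound on the submodularity
ratio of Das and Kempe \cite{DasKempe}. The closest result to ours is the answer
of Jain, Seth, and Tomar \cite[Theorem~2.3]{JST}. If
$m_{ii}\geq(1+\delta)\sum_{j\neq i}|m_{ij}|$ for all $i$, then the gain
$\G(S)=\E(\emptyset)-\E(S)$ has submodularity ratio at least
$\delta/(1+\delta)$, and this is sharp. The ratio therefore degenerates as
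$\delta\to0$; Kelner, Koehler, Meka, and Moitra \cite{KKMM} had observed this
for the variance of a single coordinate. In the extremal family of \cite{JST},
the quotient $\G(\{i,j\})/(\G(\{i\})+\G(\{j\}))$ tends to $(1+\delta)/\delta$.
Hence the \emph{gain} is not within any universal factor of a submodular
function. Theorem~\ref{thm:main} shows that the \emph{error} behaves quite
differently. It needs no margin, and with margin $\delta$ the factor is at most
$1+\frac18(1+\delta)^{-3}$.

Multiplicative closeness to a submodular function was studied, as a hypothesis,
by Horel and Singer \cite{HorelSinger}. Such global closeness is a stronger
property than smallness of the individual violations: Chierichetti, Dasgupta,
and Kumar \cite{CDK} found functions that satisfy every submodular inequality up
to an additive error of one, yet lie at distance $\Omega(\sqrt n)$ from every
submodular function. Our construction of $F$ combines two old devices. One is
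the diagonally compensated reduction of Axelsson and Kolotilina \cite{AK}, which
removes positive off-diagonal entries while preserving the action of a matrix on
a given vector. The other is the insertion of vertices at the zeros of a
function on a graph, as in Friedman's treatment of nodal domains
\cite{Friedman}. To our knowledge, the quantity \eqref{eq:distance} has not been
studied for Nystr\"om error. The new ingredients are the nodal inequality of
Proposition~\ref{prop:nodal} and the examples showing that no supermodular
function can improve on it.

Section~\ref{sec:variances} collects facts about individual residual variances.
We construct $F$ in Section~\ref{sec:cutting} and prove part (a) in
Section~\ref{sec:nodal}. Parts (b) and (d) are proved in
Section~\ref{sec:extremal}, and part (c) in Section~\ref{sec:strict}.
Section~\ref{sec:consequences} gives applications to greedy selection, random
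selection, and noisy measurements.

\section{Residual variances}
\label{sec:variances}

We approximate each diagonal entry of the residual separately. For $x\in[n]$,
let $\E_x(S)$ be the $(x,x)$ entry of $M[S^{\mathsf c}]^{-1}$ if $x\notin S$,
and let $\E_x(S)=0$ otherwise. Then $\E=\sum_x\E_x$. Write
$\|u\|_M^2=u^{\T}Mu$, and let $e_x$ be the $x$th coordinate vector. The
Cauchy--Schwarz inequality gives
\begin{equation}
  \E_x(S)=\max\{u_x^2:\ u_S=0,\ \|u\|_M\leq1\}.
  \label{eq:variational}
\end{equation}
In particular, $\E_x$ is decreasing. For every $u\in\R^n$ we also have
\begin{equation}
  |u|^{\T}\Mb\,|u|\leq u^{\T}Mu.
  \label{eq:comparison}
\end{equation}
If $\Mb$ is positive definite, it follows that $M$ is positive definite and that
$K_{xx}\leq\Kb_{xx}$. In that case we put
$$
  \omega_x=1-K_{xx}/\Kb_{xx}\in[0,1).
$$

Call $F$ an \emph{avoidance function} if
\begin{equation}
  F(S)=\sum_{W}\mu(W)\,\one_{\{W\cap S=\emptyset\}},\qquad \mu(W)\geq0,
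  \label{eq:avoidance}
\end{equation}
where $W$ runs over subsets of the ground set. Every indicator in
\eqref{eq:avoidance} is decreasing and supermodular, and hence so is $F$.

A \emph{Stieltjes matrix} is a positive definite matrix whose off-diagonal
entries are nonpositive. The next lemma is the entrywise form of the argument
in \cite[Theorem~3.1]{Colbrook}.

\begin{lemma}[Closed walks]
\label{lem:walks}
Let $N$ be a Stieltjes matrix indexed by $\Omega$, and let $x\in\Omega$. The
inverse of each principal submatrix of $N$ is entrywise nonnegative. The
function equal to $(N[\Omega\setminus S]^{-1})_{xx}$ for $x\notin S$, and to
zero for $x\in S$, is an avoidance function.
\end{lemma}

\begin{proof}
Take $s=\lambda_{\max}(N)$ and $B=sI-N$. Then $B$ is entrywise nonnegative, and
the eigenvalues of each $B[T]$ lie in $[0,s)$. Hence
$N[T]^{-1}=\sum_{k\geq0}s^{-k-1}B[T]^k$ is entrywise nonnegative. Its $(x,x)$
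entry is a sum over the closed walks based at $x$ that stay in $T$, with
nonnegative weights that do not depend on $T$. Let $\mu(W)$ be the total weight
of the walks whose vertex set is $W$.
\end{proof}

\section{Cutting along a nodal set}
\label{sec:cutting}

In this section $M$ is SDD and $\Mb$ is positive definite; this covers
\eqref{eq:class}. Fix $x\in[n]$ and put
$$
  f=Ke_x,\qquad \Omega=\{i:f_i\neq0\}.
$$
Note that $x\in\Omega$. Call a pair of distinct indices $\{i,j\}$
\emph{crossing} if $m_{ij}f_if_j>0$. Define a matrix $N_x$, indexed by
$\Omega$, by
\begin{equation}
  (N_x)_{ij}=
  \begin{cases}
    \displaystyle m_{ii}+\sum_{k:\ \{i,k\}\text{ crossing}}
       \frac{|m_{ik}f_k|}{|f_i|},& i=j,\\[3ex]
    0,& \{i,j\}\text{ crossing},\\
    -|m_{ij}|,&\text{otherwise}.
  \end{cases}
  \label{eq:N}
\end{equation}
Our approximation to $\E$ is
\begin{equation}
  F=\sum_{x=1}^nF_x,\qquad
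  F_x(S)=
  \begin{cases}
    (N_x[\Omega\setminus S]^{-1})_{xx},& x\notin S,\\
    0,& x\in S.
  \end{cases}
  \label{eq:F}
\end{equation}
Here $f$ and $\Omega$ depend on $x$ but not on $S$.

Let $\Sigma$ be a diagonal matrix of signs with $\Sigma f\geq0$. Replacing $M$
by $\Sigma M\Sigma$ replaces $f$ by $|f|$, and changes none of $\E_x$, $\Mb$,
$\omega_x$ and $N_x$. When studying a fixed $x$, we may therefore assume that
$f\geq0$. The following lemma shows that $F_x(S)$ is itself a residual variance
for a larger matrix, in which all the zeros of $f$ have been selected in
advance.

\begin{lemma}[Subdivision]
\label{lem:subdivision}
Suppose that $f\geq0$. There is an SDD matrix $\widehat M$, indexed by
$[n]\cup Y$ for a set $Y$ of new indices, with these properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The comparison matrix of $\widehat M$ is positive definite. The matrices
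$\widehat M$ and $M$ have the same $\omega_x$, and the same $\E_x(S)$ for all
$S\subseteq[n]$.
\item The vector $\widehat M^{-1}e_x$ equals $f$ on $[n]$ and vanishes on $Y$.
\item $\widehat M[\Omega]=N_x$. In particular, $N_x$ is a Stieltjes matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Diagonal dominance gives
\begin{equation}
  u^{\T}Mu=\sum_{i<j}|m_{ij}|\bigl(u_i+\sgn(m_{ij})u_j\bigr)^2
  +\sum_i\Bigl(m_{ii}-\sum_{j\neq i}|m_{ij}|\Bigr)u_i^2,
  \label{eq:squares}
\end{equation}
with nonnegative coefficients. A crossing pair has $m_{ij},f_i,f_j>0$. For each
such pair, introduce an index $z\in Y$ and replace the term $m_{ij}(u_i+u_j)^2$
by
\begin{equation}
  b_i(u_i-u_z)^2+b_j(u_j+u_z)^2,\qquad
  b_i=\frac{m_{ij}(f_i+f_j)}{f_i},\quad
  b_j=\frac{m_{ij}(f_i+f_j)}{f_j}.
  \label{eq:split}
\end{equation}
Let $\widehat M$ be the matrix of the resulting form. It is SDD, and
$\widehat M[Y]$ is diagonal with positive diagonal entries.

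Since $b_i^{-1}+b_j^{-1}=m_{ij}^{-1}$, the minimum of \eqref{eq:split} over
$u_z$ is $m_{ij}(u_i+u_j)^2$. Thus eliminating $Y$ from $\widehat M$ leaves the
Schur complement $M$. The form of the comparison matrix of $\widehat M$
contains $b_i(u_i-u_z)^2+b_j(u_j-u_z)^2$ instead, whose minimum is
$m_{ij}(u_i-u_j)^2$. Its Schur complement is therefore $\Mb$. These two facts
and \eqref{eq:variational} prove (i).

The minimiser in \eqref{eq:split} is $u_z=(b_iu_i-b_ju_j)/(b_i+b_j)$, which is
zero when $u=f$. So the extension $\widehat f$ of $f$ by zero satisfies
$(\widehat M\widehat f)_Y=0$ and $(\widehat M\widehat f)_{[n]}=Mf=e_x$. This is
(ii). Finally, the replacement \eqref{eq:split} deletes the $(i,j)$ entry and
adds $b_i-m_{ij}=m_{ij}f_j/f_i$ to the $(i,i)$ entry. All the other off-diagonal
entries within $\Omega$ are already nonpositive. This proves (iii).
\end{proof}

By Lemmas~\ref{lem:walks} and~\ref{lem:subdivision}, each $F_x$ is an avoidance
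function. It remains to bound the effect of selecting the zeros of $f$.

\section{The nodal inequality}
\label{sec:nodal}

Until Theorem~\ref{thm:coordinate}, we work in the situation produced by
Lemma~\ref{lem:subdivision} and drop the hats. Thus we assume that
\begin{equation}
  \Mb\succ0,\qquad f=M^{-1}e_x\geq0,\qquad
  M[\Omega]\text{ is Stieltjes, where }\Omega=\{i:f_i>0\}.
  \label{eq:setting}
\end{equation}
Let $Z=\Omega^{\mathsf c}$ be the nodal set, and put
$g=f_x=\E_x(\emptyset)$. Define $a$ by
$$
  a_z=\sum_{j\in\Omega}|m_{zj}|f_j\quad(z\in Z),\qquad a_i=0\quad(i\in\Omega).
$$
We first bound the values of a vector on $Z$ by its energy. This is the step at
which positivity of the comparison matrix is used.

\begin{lemma}[Values on the nodal set]
\label{lem:trace}
Under \eqref{eq:setting}, every vector $w$ with $w_x=0$ satisfies
$$
  \sum_{z\in Z}a_z|w_z|\leq\sqrt{\omega_xg}\;\|w\|_M.
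$$
\end{lemma}

\begin{proof}
Since $\Mb[\Omega]=M[\Omega]$ and $f$ vanishes on $Z$, we have $\Mb f=e_x-a$.
Put $\bar g=\Kb_{xx}$ and $h=f-(g/\bar g)\Kb e_x$. Then $\Mb h=\omega_xe_x-a$.
Using $f^{\T}\Mb f=g$, we find
$$
  h^{\T}\Mb h=g-\frac{2g^2}{\bar g}+\frac{g^2}{\bar g}=\omega_xg.
$$
As $w_x=0$, the Cauchy--Schwarz inequality for $\Mb$ gives
$$
  a^{\T}|w|=-|w|^{\T}\Mb h
  \leq\sqrt{\omega_xg}\,\bigl(|w|^{\T}\Mb\,|w|\bigr)^{1/2}.
$$
Now apply \eqref{eq:comparison}.
\end{proof}

\begin{proposition}[Nodal inequality]
\label{prop:nodal}
Assume \eqref{eq:setting}, let $x\notin S$, and put
$\tau=\E_x(S\cup Z)/g\in(0,1]$. If $\tau=1$, then $\E_x(S)=g$. If $\tau<1$, then
\begin{equation}
  \tau\leq\frac{\E_x(S)}{g}
  \leq\frac{\tau(1-\tau)+\omega_x\tau^2/4}{1-\tau+\omega_x\tau^2/4}.
  \label{eq:nodal}
\end{equation}
\end{proposition}

\begin{proof}
Monotonicity gives $\tau g\leq\E_x(S)\leq g$. So we may assume $\tau<1$, and
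only the upper bound needs proof. The plan is to locate the extremal vector for
$S\cup Z$ between $0$ and $\tau f$, deduce a bound for its residual on $Z$, and
then test it against an arbitrary vector that vanishes on $S$.

Let $T=\Omega\setminus S$, and let $p$ be the vector $M[T]^{-1}e_x$ extended by
zero. Then $p_x=\tau g$, and $p\geq0$ by Lemma~\ref{lem:walks}. Put
$v=\tau f-p$. This vector vanishes on $Z\cup\{x\}$ and is nonnegative on $S$.
On $T'=T\setminus\{x\}$ we have $(Mv)_{T'}=0$, so that
$$
  M[T']\,v_{T'}=-M_{T',S\cap\Omega}\,v_{S\cap\Omega}\geq0.
$$
Lemma~\ref{lem:walks} now shows that $v\geq0$, and hence $0\leq p\leq\tau f$.
Also, $p^{\T}Mp=f^{\T}Mp=\tau g$ and $f^{\T}Mf=g$, which gives
\begin{equation}
  \|v\|_M^2=\tau(1-\tau)g.
  \label{eq:v}
\end{equation}

For $z\in Z$, put $q_z=(Mp)_z$. Because $(Mf)_z=0$, we may subtract
$\frac\tau2f$ from $p$ without changing $q_z$. Therefore
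\begin{equation}
  |q_z|=\Bigl|\sum_{j\in\Omega}m_{zj}\Bigl(p_j-\frac\tau2f_j\Bigr)\Bigr|
  \leq\frac\tau2\,a_z.
  \label{eq:q}
\end{equation}

Now let $u_S=0$, and write $u=\alpha f+w$ with $\alpha=u_x/g$. Then $w_x=0$, so
$w^{\T}Mf=0$. Moreover, $w=u$ on $Z$. We compute $u^{\T}Mp$ in two ways. Since
$Mp$ agrees with $e_x$ on $T$ and $u$ vanishes on $S$,
$$
  u^{\T}Mp=\alpha g+\sum_{z\in Z}q_zw_z.
$$
Since $p=\tau f-v$, we also have
$u^{\T}Mp=\alpha p_x+w^{\T}Mp=\alpha\tau g-w^{\T}Mv$. Hence
\begin{equation}
  \alpha(1-\tau)g=-w^{\T}Mv-\sum_{z\in Z}q_zw_z.
  \label{eq:two-ways}
\end{equation}
Let $w'$ be the $M$-orthogonal projection of $w$ onto the space of vectors that
vanish on $Z\cup\{x\}$, and let $w''=w-w'$. That space contains $v$, so the
first term on the right of \eqref{eq:two-ways} equals $-(w')^{\T}Mv$. The
vector $w''$ agrees with $w$ on $Z\cup\{x\}$, so the second term can be
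estimated by \eqref{eq:q} and Lemma~\ref{lem:trace}, applied to $w''$. With
\eqref{eq:v}, we obtain
$$
  |\alpha|(1-\tau)g
  \leq\sqrt{\tau(1-\tau)g}\,\|w'\|_M+\frac\tau2\sqrt{\omega_xg}\,\|w''\|_M
  \leq\sqrt{\beta g}\,\|w\|_M,
$$
where $\beta=\tau(1-\tau)+\omega_x\tau^2/4>0$. Consequently,
$$
  \|u\|_M^2=\alpha^2g+\|w\|_M^2
  \geq\alpha^2g\,\frac{\beta+(1-\tau)^2}{\beta}
  =\frac{u_x^2}{g}\cdot\frac{1-\tau+\omega_x\tau^2/4}{\beta}.
$$
The upper bound in \eqref{eq:nodal} follows from \eqref{eq:variational}.
\end{proof}

We now return to the original matrix.

\begin{theorem}[Coordinatewise approximation]
\label{thm:coordinate}
Let $M$ be SDD with $\Mb$ positive definite. For each $x\in[n]$, the function
$F_x$ in \eqref{eq:F} is an avoidance function with $F_x(\emptyset)=K_{xx}$.
For all $S\subseteq[n]$,
\begin{gather}
  F_x(S)\leq\E_x(S)\leq c(\omega_x)F_x(S),
  \label{eq:coordinate}\\
  K_{xx}-\E_x(S)\geq\frac{(K_{xx}-F_x(S))^2}{K_{xx}}.
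  \label{eq:quadratic}
\end{gather}
\end{theorem}

\begin{proof}
Switch signs so that $f\geq0$, and take $\widehat M$ from
Lemma~\ref{lem:subdivision}. It satisfies \eqref{eq:setting}. Its rows in
$\Omega$ give $N_xf_\Omega=e_x$, so $F_x(\emptyset)=K_{xx}=g$. Both
inequalities are immediate if $x\in S$. Otherwise, apply
Proposition~\ref{prop:nodal} to $\widehat M$, noting that $F_x(S)=\tau g$. The
case $\tau=1$ is again immediate, so let $\tau<1$ and put
$y=\sqrt{\omega_x}/2$. Then
$$
  1-\tau+y^2\tau^2=\tau(1-\tau)+(1-\tau)^2+y^2\tau^2\geq(1+2y)\,\tau(1-\tau).
$$
By \eqref{eq:nodal},
$$
  1\leq\frac{\E_x(S)}{F_x(S)}
  \leq1+\frac{y^2\tau(1-\tau)}{1-\tau+y^2\tau^2}
  \leq1+\frac{y^2}{1+2y}=c(\omega_x).
$$
Finally, $1-\tau+y^2\tau^2\leq(1-\tau/2)^2\leq1$, so \eqref{eq:nodal} also gives
$$
  1-\frac{\E_x(S)}{g}\geq\frac{(1-\tau)^2}{1-\tau+y^2\tau^2}\geq(1-\tau)^2,
$$
which is \eqref{eq:quadratic}.
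\end{proof}

Summing \eqref{eq:coordinate} over $x$ proves Theorem~\ref{thm:main}(a). One
evaluation of $F$ requires $K$ and the solution of $n$ linear systems of order
at most $n$.

\begin{remark}
Since \eqref{eq:coordinate} holds for each $x$, the bound $c(\omega(M))$ applies
to every weighted error $\sum_x\lambda_x\E_x$ with $\lambda_x\geq0$. It also
extends to every symmetric $M$ with positive definite comparison matrix, that
is, to the walk-summable matrices of \cite{MJW}. Indeed, with $V=\diag(\Kb\one)$
the matrix $VMV$ is SDD, and this congruence multiplies $\E_x$ by a positive
constant and preserves $\omega_x$.
\end{remark}

\section{Extremal matrices}
\label{sec:extremal}

We now show that no supermodular function, however it is constructed, improves
on $c(\omega)$. In each of $m$ triangles we compare selecting one of two leaves
with selecting both or neither. Averaging over the triangles turns $m$ separate
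inequalities into one. Averaging over blocks is also the source of the lower
bounds in \cite[Section~5]{CDK}.

Fix $t>2$. The indices of $L_m$ are a hub $0$, leaves $y_k,y_k'$ for
$1\leq k\leq m$, and a set $P$ of $m^3$ pendant vertices. Define
\begin{equation}
  u^{\T}L_mu=\sum_{k=1}^m\Bigl[(u_{y_k}+u_{y_k'})^2
  +t(u_{y_k}-u_0)^2+t(u_{y_k'}-u_0)^2\Bigr]
  +m^2\sum_{i\in P}(u_i-u_0)^2,
  \label{eq:Lm}
\end{equation}
and put
$$
  \gamma_m=\frac{t(t-2)}{m^2},\qquad M_m=L_m+\gamma_mI.
$$
Each bracket is the form of the matrix $L(t)$ in \eqref{eq:triangle}, with its
third index at the hub. The matrix $L_m$ is SDD. It is positive definite
because \eqref{eq:Lm} vanishes only at $u=0$. The pendant vertices make the
trace essentially a multiple of the variance at the hub. In the next two
proofs, implied constants depend only on $t$.

\begin{lemma}
\label{lem:family}
Let $S$ be a set of leaves, and let $m_r$ be the number of triangles with
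exactly $r$ leaves outside $S$. Uniformly in $S$,
\begin{equation}
  \frac{\E(S)}{m^2}
  =\Bigl(\sum_{r=0}^2\frac{m_r}{m}\,\frac{t^3}{t+r}\Bigr)^{-1}+O(m^{-1}).
  \label{eq:family-error}
\end{equation}
Moreover, $\omega(M_m)\to4/t^2$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_m$. Deleting the hub from $M_m[S^{\mathsf c}]$ leaves a
block diagonal matrix with blocks of order one or two. Eliminating these blocks
gives the scalar Schur complement
\begin{align*}
  \sigma(S)&=\gamma+m^3\,\frac{m^2\gamma}{m^2+\gamma}
   +\sum_{r=0}^2m_r\Bigl(2t-\frac{rt^2}{t+r+\gamma}\Bigr)\\
  &=\sum_{r=0}^2m_r\Bigl(t(t-2)+2t-\frac{rt^2}{t+r}\Bigr)+O(1)
   =\sum_{r=0}^2m_r\,\frac{t^3}{t+r}+O(1).
\end{align*}
In particular, $\sigma(S)$ is of order $m$. Block inversion gives
$\E_0(S)=1/\sigma(S)$ and, for the other indices $i\notin S$,
\begin{equation}
  \E_i(S)=\E_i(S\cup\{0\})+\frac{h_i^2}{\sigma(S)}.
  \label{eq:hub-split}
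\end{equation}
For a pendant vertex, $\E_i(S\cup\{0\})=1/(m^2+\gamma)$ and
$h_i=m^2/(m^2+\gamma)$. For a leaf in a triangle with $r$ unselected leaves,
$\E_i(S\cup\{0\})\leq1/t$ and $h_i=t/(t+r+\gamma)$. Summation yields
$\E(S)=m^3/\sigma(S)+O(m)$, which proves \eqref{eq:family-error}.

For the comparison matrix and $S=\emptyset$, each triangle contributes
$2t-2t^2/(t+\gamma)=O(m^{-2})$ to the Schur complement at the hub. This Schur
complement is therefore $\bar\sigma=mt(t-2)+O(1)$, whereas
$\sigma(\emptyset)=mt^3/(t+2)+O(1)$. Hence
$$
  \omega_0=1-\frac{\bar\sigma}{\sigma(\emptyset)}
  \longrightarrow1-\frac{(t-2)(t+2)}{t^2}=\frac4{t^2}.
$$
By \eqref{eq:hub-split} and its analogue for the comparison matrix, a pendant
vertex has $K_{ii}=1/\sigma(\emptyset)+O(m^{-2})$ and
$\Kb_{ii}=1/\bar\sigma+O(m^{-2})$. So $\omega_i$ has the same limit. At a leaf,
$K_{ii}$ and $\Kb_{ii}$ both tend to $(t+1)/((t+1)^2-1)$, so $\omega_i\to0$.
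\end{proof}

\begin{theorem}[Sharpness]
\label{thm:sharp}
For every $t>2$,
$$
  \lim_{m\to\infty}d(M_m)=\frac{(t+1)^2}{t(t+2)}=c(4/t^2).
$$
\end{theorem}

\begin{proof}
The second equality is a direct substitution in \eqref{eq:c}. By
Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:family}, it remains to bound
$d(M_m)$ from below.

Define two random sets of leaves, making independent choices in the $m$
triangles. The set $R$ contains either $y_k$ or $y_k'$, with equal probability.
The set $R'$ contains either both or neither, again with equal probability. Let
$H$ be supermodular. If we condition on the choices in all triangles but one,
then \eqref{eq:super} says that changing from the first rule to the second in
the remaining triangle does not decrease the expectation of $H$. After $m$ such
changes we have $\Ex H(R)\leq\Ex H(R')$. If also $H\leq\E\leq CH$, then
$$
  \Ex\,\E(R)\leq C\,\Ex H(R)\leq C\,\Ex H(R')\leq C\,\Ex\,\E(R').
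$$
Thus $d(M_m)\geq\Ex\,\E(R)/\Ex\,\E(R')$.

For $R$ we have $m_1=m$. For $R'$ we have $m_1=0$, and both $m_0/m$ and $m_2/m$
tend to $1/2$ in probability. The right-hand side of \eqref{eq:family-error} is
uniformly bounded, so
$$
  \frac{\Ex\,\E(R)}{\Ex\,\E(R')}
  \longrightarrow\frac{t+1}{2}\Bigl(\frac1t+\frac1{t+2}\Bigr)
  =\frac{(t+1)^2}{t(t+2)}.\qedhere
$$
\end{proof}

Taking $t=2/\sqrt\omega$ proves Theorem~\ref{thm:main}(b), and letting
$t\downarrow2$ shows that the supremum of $d(M)$ is $9/8$. Both $d$ and $\omega$
are invariant under positive scalar multiples of $M$, so the examples exist at
every fixed shift.

Without diagonal dominance there is no dimension-free bound. The next result is
Theorem~\ref{thm:main}(d).

\begin{proposition}[General positive definite matrices]
\label{prop:general}
Let $n\geq3$ and $\varepsilon>0$, and define $M_\varepsilon$ by
$$
  u^{\T}M_\varepsilon u=u_n^2+\varepsilon^{-1}\sum_{i<n}u_i^2
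  +\varepsilon^{-4}\Bigl(\varepsilon u_n+\sum_{i<n}u_i\Bigr)^2.
$$
Then $\liminf_{\varepsilon\to0}d(M_\varepsilon)\geq n-1$.
\end{proposition}

\begin{proof}
Let $J=[n-1]$. We have $\E(\emptyset)\leq1+(n-1)\varepsilon$ and
$\E(J)=1/(1+\varepsilon^{-2})\leq\varepsilon^2$. For $j\in J$, testing
\eqref{eq:variational} with a multiple of $e_n-\varepsilon e_j$ gives
$\E(J\setminus\{j\})\geq1/(1+\varepsilon)$. If $H$ is supermodular, then
deleting the elements of $J$ one at a time shows that
$$
  \sum_{j\in J}\bigl(H(J\setminus\{j\})-H(J)\bigr)\leq H(\emptyset)-H(J).
$$
Hence $H\leq\E\leq CH$ implies
$(n-1)/(1+\varepsilon)\leq C(1+(n-1)\varepsilon+(n-2)\varepsilon^2)$.
\end{proof}

\section{Strict diagonal dominance}
\label{sec:strict}

The diagonals of $K$ and $\Kb$ differ only through closed walks of length at
least three. This suggests that $\omega(M)$ is cubic in $\theta(M)$. We prove a
precise version using the classical Gauss--Radau bounds for diagonal entries of
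an inverse \cite{GolubMeurant}, and include their short derivation.

\begin{proposition}[A cubic bound]
\label{prop:cubic}
Let $M$ be as in \eqref{eq:class} and put $\theta=\theta(M)$. Then
$$
  \omega(M)\leq\frac{2\theta^3}{(1+\theta)(2-\theta)^2},
  \qquad
  c(\omega(M))\leq1+\frac{\theta^3}{8}.
$$
\end{proposition}

\begin{proof}
The case $\theta=0$ is trivial. Otherwise, put $A=I-D^{-1/2}MD^{-1/2}$. The
symmetric matrices $A$ and $|A|$ have zero diagonal, and their spectra lie in
$[-\theta,\theta]$. Fix $x$. Then $(A^2)_{xx}=(|A|^2)_{xx}=\theta s$ for some
$s\in[0,\theta]$, and
$$
  m_{xx}K_{xx}=\bigl((I-A)^{-1}\bigr)_{xx},\qquad
  m_{xx}\Kb_{xx}=\bigl((I-|A|)^{-1}\bigr)_{xx}.
$$
For $\lambda,\xi,\zeta<1$, we have the identity
$$
  \frac1{1-\lambda}=\frac1{1-\xi}+\frac{\lambda-\xi}{(1-\xi)(1-\zeta)}
  +\frac{(\lambda-\xi)(\lambda-\zeta)}{(1-\xi)(1-\zeta)^2}
  +\frac{(\lambda-\xi)(\lambda-\zeta)^2}{(1-\xi)(1-\zeta)^2(1-\lambda)}.
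$$
Substitute $A$ or $|A|$ for $\lambda$ and take the $(x,x)$ entry. If
$\xi\zeta=-\theta s$, the first three terms contribute
$(1-\xi-\zeta)/((1-\xi)(1-\zeta))$. The last term is positive semidefinite for
$(\xi,\zeta)=(-\theta,s)$ and negative semidefinite for
$(\xi,\zeta)=(\theta,-s)$. Therefore
$$
  m_{xx}K_{xx}\geq\frac{1+\theta-s}{(1+\theta)(1-s)},\qquad
  m_{xx}\Kb_{xx}\leq\frac{1-\theta+s}{(1-\theta)(1+s)}.
$$
The function $\log((1+s)/(1-s))$ is convex on $[0,1)$, so
$$
  \frac{K_{xx}}{\Kb_{xx}}
  \geq\frac{1-\theta}{1+\theta}\cdot\frac{1+s}{1-s}\cdot
      \frac{1+(\theta-s)}{1-(\theta-s)}
  \geq\frac{1-\theta}{1+\theta}\Bigl(\frac{2+\theta}{2-\theta}\Bigr)^2
  =1-\frac{2\theta^3}{\kappa},
$$
where $\kappa=(1+\theta)(2-\theta)^2=4-3\theta^2+\theta^3$. This proves the
first inequality. Since $c$ is increasing, it follows that
$$
  c(\omega(M))-1\leq\frac{\theta^3}{2(\kappa+\sqrt{2\theta^3\kappa})}.
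$$
The denominator is at least $8$, because
$$
  2\theta^3\kappa-(4-\kappa)^2=\theta^3(1-\theta)(8-\theta-\theta^2)\geq0.
  \qedhere
$$
\end{proof}

A single triangle shows that the leading term is optimal. For $0<s\leq1/3$ and
$\Lambda=1/(9s^2)$, take
$$
  M=\begin{bmatrix}
    \Lambda&s\Lambda&-1/3\\ s\Lambda&\Lambda&-1/3\\ -1/3&-1/3&1
  \end{bmatrix}.
$$
This matrix is strictly SDD, so it has the form \eqref{eq:class}. The
off-diagonal entries of $D^{-1/2}MD^{-1/2}$ are $s,-s,-s$, and hence
$\theta(M)=2s$. Direct inversion gives
$$
  \E(\emptyset)=\frac{(1+18s^2)(1+s)}{(1+2s)(1-s)},\qquad
  \E(\{1\})=\E(\{2\})=\frac{1+9s^2}{1-s^2},\qquad
  \E(\{1,2\})=1.
$$
By \eqref{eq:super},
$$
  d(M)\geq\frac{\E(\{1\})+\E(\{2\})}{\E(\emptyset)+\E(\{1,2\})}
  =\frac{2+20s^2+O(s^4)}{2+20s^2-2s^3+O(s^4)}=1+s^3+O(s^4).
$$
Together with part (a) and Proposition~\ref{prop:cubic}, this completes the
proof of Theorem~\ref{thm:main}(c).

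\section{Greedy selection, random selection, and noisy measurements}
\label{sec:consequences}

Throughout this section, $M$ is as in \eqref{eq:class} and $F$ is given by
\eqref{eq:F}. Fix a set $U\subseteq[n]$ of available columns and an integer
$1\leq s<n$, and let
$$
  \E^*=\min\{\E(S):S\subseteq U,\ |S|\leq s\}.
$$
A \emph{greedy step on $F$} adds an unselected element of $U$ that decreases $F$
the most, and does nothing if $U$ is exhausted. For any decreasing supermodular
$F$, the set $S_k$ obtained after $k$ steps satisfies \cite{NWF}
\begin{equation}
  F(S_k)\leq(1-e^{-k/s})F(S)+e^{-k/s}F(\emptyset)
  \qquad(S\subseteq U,\ |S|\leq s).
  \label{eq:NWF}
\end{equation}
This type of guarantee is the motivation given for Problem~4.6 in \cite{Amsel}.
It survives for SDD matrices, up to the factor $9/8$, if we run the greedy rule
on $F$ in place of $\E$. The factor can then be removed by rebuilding $F$ from
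time to time.

\begin{corollary}[Greedy selection]
\label{cor:greedy}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item After $k$ greedy steps on $F$,
$$
  \E(S_k)\leq c(\omega(M))\bigl[\E^*+e^{-k/s}(\tr K-\E^*)\bigr].
$$
\item Start from $A=\emptyset$. In each round, construct the function
\eqref{eq:F} for $M[A^{\mathsf c}]$, take $s$ greedy steps on it within
$U\setminus A$, and add the chosen columns to $A$. For every $\varepsilon>0$, we
have $\E(A)\leq(1+\varepsilon)\E^*$ after
$\lceil12\log(\tr K/\E^*)\rceil+\lceil6/\varepsilon\rceil$ rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S^*$ attain $\E^*$. Part (a) follows from \eqref{eq:NWF}, since
$F(S^*)\leq\E^*$, $F(\emptyset)=\tr K$ and $\E\leq c(\omega(M))F$.

For (b), consider a round that starts with error $E=\E(A)>\E^*$, and put
$\eta=1-\E^*/E$. Let $F^A$ be the function used in this round, and let $B$ be
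the set of columns chosen. The Nystr\"om error associated with
$M[A^{\mathsf c}]$ is $S\mapsto\E(A\cup S)$. Thus $F^A(\emptyset)=E$ and
$F^A(S^*\setminus A)\leq\E^*$, and \eqref{eq:NWF} gives
$E-F^A(B)\geq(1-e^{-1})\eta E$. Summing \eqref{eq:quadratic} over $x$ and using
the Cauchy--Schwarz inequality, we obtain
$$
  E-\E(A\cup B)\geq\frac{(E-F^A(B))^2}{E}\geq\frac{\eta^2}{3}E.
$$
While $\eta\geq1/2$, each round multiplies the error by at most
$11/12\leq e^{-1/12}$. Hence $\eta\leq1/2$ after
$\lceil12\log(\tr K/\E^*)\rceil$ rounds. From then on, the next value $\eta'$
satisfies $1-\eta'\geq(1-\eta)(1+\eta^2/3)$, so $\eta'\leq\eta-\eta^2/6$. Either
$\eta'\leq0$, in which case we are done, or $1/\eta'\geq1/\eta+1/6$. After
$\lceil6/\varepsilon\rceil$ further rounds,
$\eta\leq\varepsilon/(1+2\varepsilon)$, which implies the claim.
\end{proof}

By comparison, the submodularity ratio of \cite{JST} gives the rate
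$e^{-k\delta/((1+\delta)s)}$ for ordinary greedy selection, which deteriorates
as the margin $\delta$ shrinks. When $U=[n]$, volume sampling already achieves
the factor $1+\varepsilon$ with $O(s/\varepsilon)$ columns for any positive
definite matrix \cite{GS}. Corollary~\ref{cor:greedy} is of most interest when
only some columns are available.

The form \eqref{eq:avoidance} also allows us to compare sampling schemes.

\begin{corollary}[Random selection]
\label{cor:random}
Let $R$ and $R'$ be random subsets of $[n]$ such that
$\Prob(R\cap W=\emptyset)\leq\Prob(R'\cap W=\emptyset)$ for every
$W\subseteq[n]$. Then $\Ex\,\E(R)\leq\frac98\,\Ex\,\E(R')$, and the constant is
best possible.
\end{corollary}

\begin{proof}
By \eqref{eq:avoidance}, $\Ex F(R)\leq\Ex F(R')$; now use
$F\leq\E\leq\frac98F$. The random sets in the proof of Theorem~\ref{thm:sharp}
satisfy the hypothesis, and they give sharpness.
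\end{proof}

For example, a determinantal point process with symmetric marginal kernel $Q$
avoids $W$ with probability $\det(I-Q)[W]\leq\prod_{i\in W}(1-q_{ii})$. Its
expected error is therefore at most $9/8$ times that of independent sampling
with the same inclusion probabilities.

Finally, consider a list of noisy measurements of a Gaussian vector with
precision $M$. The $r$th measurement observes coordinate $j_r$ with independent
Gaussian noise of precision $h_r>0$, and coordinates may be repeated.

\begin{corollary}[Noisy measurements]
\label{cor:noisy}
On subsets $S$ of the list, the posterior trace
$\tr\bigl((M+\sum_{r\in S}h_re_{j_r}e_{j_r}^{\T})^{-1}\bigr)$ lies between $H(S)$
and $c(\omega(M))H(S)$ for some avoidance function $H$.
\end{corollary}

\begin{proof}
We use the standard device of adjoining an index $z_r$ for each measurement.
Add the terms $h_r(u_{j_r}-u_{z_r})^2$ to $u^{\T}Mu$. The enlarged matrix is
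SDD. Eliminating the new indices returns $M$, and eliminating them from its
comparison matrix returns $\Mb$. Hence that comparison matrix is positive
definite, and $\omega_x$ is unchanged for $x\in[n]$. By \eqref{eq:variational},
the posterior variance of coordinate $x$ is the residual variance of the
enlarged matrix at the set $\{z_r:r\in S\}$. Apply
Theorem~\ref{thm:coordinate} and sum over $x\in[n]$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Under diagonal dominance, the failure of supermodularity is severe for marginal
gains but mild for the error itself. The nodal set explains the difference.
Selecting the zeros of $Ke_x$ does not change the variance at $x$, and it
removes every sign obstruction. After other columns have been selected, those
zeros do carry information about $x$, but Lemma~\ref{lem:trace} limits its
worth to one ninth of the remaining variance. Signed triangles sharing a vertex
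reach this limit.

Three questions remain. Our extremal matrices have order tending to infinity,
and we do not know the supremum of $d(M)$ over SDD matrices of a fixed order.
The bound $1+\theta^3/8$ is sharp as $\theta\to1$ and to leading order as
$\theta\to0$, but we have not determined the best constant in between. Finally,
Proposition~\ref{prop:general} gives only a lower bound for general positive
definite matrices, and it would be interesting to know whether $d(M)$ can grow
faster than linearly in $n$.

\end{document}
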